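\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{construction}{\par\medskip\noindent{\bf Construction: }}{\par\medskip}

\newcommand\buchi{B\"uchi}
\newcommand\tight{\mathit{tight}}
\newcommand\fub{\mathit{fub}}
\newcommand\rank{\mathit{rank}}
\newcommand\head{\mathit{head}}
\newcommand\green{\mathit{green}}
\newcommand\add{\mathsf{add}}
\newcommand\del{\mathsf{del}}
\newcommand\swap{\mathsf{swap}}
\newcommand\A{\mathcal A}
\newcommand\B{\mathcal B}
\newcommand\E{\mathcal E}
\newcommand\G{\mathcal G}
\newcommand\T{\mathcal T}
\newcommand\Lang{\mathcal L}

\title{B\"uchi Complementation with Few Final States}
\author{Claude}
\date{Autonomous unpublished manuscript}

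\begin{document}
\maketitle

\begin{abstract}
Complementing a \buchi\ automaton with $n$ states takes $\tight(n)\approx(0.76\,n)^n$ states in the worst case, up to a polynomial factor.
Schewe's construction, which attains this bound, makes free use of final states, whereas \buchi's original method needs only one in each strongly connected component.
This paper shows that a complement cannot always be economical in both respects.
There are automata with $n$ states, even over six letters, for which every complement with at most $a$ final states per component has at least $\tight(n)^2/(a\,n^{O(1)})$ states.
A Ramsey-based construction that writes the complement as a union of languages $UV^\omega$, with a separate finite automaton for each $V$, therefore needs about $(0.76\,n)^{2n}$ states in the worst case, the square of the optimum.
The lower bound is tight up to a polynomial factor for all $1\leq a\leq\tight(n)$.
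A new construction shows that it remains tight when $a$ bounds the total number of final states, as long as $a$ exceeds a threshold of about $(0.53\,n)^n$.
At this threshold, which is within a factor $O(n)$ of the least feasible value, complementation takes about $(1.10\,n)^n$ states.
\end{abstract}

\section{Introduction}

\buchi's proof that his automata are closed under complementation~\cite{Buc62} writes the complement language as a finite union of languages $UV^\omega$, where $U$ and $V$ are regular languages of finite words.
Constructions of this kind are called Ramsey-based or congruence-based~\cite{TFVT14,TV26}.
They yield automata of a particularly simple shape: after a prefix, a run enters a copy of a finite automaton for one of the languages $V$, and a single final state marks the borders between the factors from $V$.

Sistla, Vardi, and Wolper~\cite{SVW87} reduced the cost of this approach from doubly exponential to $2^{O(n^2)}$, where $n$ is the number of states of the given automaton.
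The next advances came from other methods.
Safra's determinization~\cite{Saf88} and Michel's lower bound~\cite{Mic88} placed the complexity of complementation at $2^{\Theta(n\log n)}$.
The level rankings of Kupferman and Vardi~\cite{KV01}, restricted to tight rankings by Friedgut, Kupferman, and Vardi~\cite{FKV06}, brought the upper bound to $(0.96\,n)^n$, and Yan~\cite{Yan08} raised the lower bound to $(0.76\,n)^n$.
(Decimal constants in such bounds are approximate throughout.)

Schewe~\cite{Sch09} removed the remaining exponential gap by checking the even ranks one after the other.
His complement has $O\big(\tight(n+1)\big)$ states, where $\tight(n)\approx(0.76\,n)^n$ is the number of tight rankings, and the same bound holds for the number of edges per letter.
Schewe and Varghese~\cite{SV14} later obtained bounds that are only a factor $O(n)$ apart for automata with acceptance on transitions, and Allred and Ultes-Nitsche~\cite{AU18} reached $(0.76\,n)^n$ with a different construction.

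The Ramsey-based approach has meanwhile been improved to $2^{O(n\log n)}$ as well, by Breuers, L\"oding, and Olschewski~\cite{BLO12} and by Li, Tsay, Turrini, Vardi, and Zhang~\cite{LTTVZ21}.
This suggests that one might have both Schewe's number of states and \buchi's sparing use of final states.
The known lower bounds do not exclude this, because they count states without regard to which of them are final.

We show that the two cannot be combined, and determine the rate at which one is traded for the other.
For every $n\geq3$ we give an automaton with $n$ states such that every complement with $N$ states and at most $a$ final states in each strongly connected component satisfies
\[
N\cdot a\;\geq\;\frac{\tight(n-1)^2}{64\,n^4\ln(4n)}.
\]
As we may take $a=N$, this contains Yan's bound up to a polynomial factor.
For $a=1$ it squares that bound, which is, to our knowledge, the best one previously known for this case.
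It also shows that any construction that stays within a polynomial factor of Schewe's bound on the states needs $\tight(n)/n^{O(1)}$ final states in the worst case.

After recalling tight rankings in Section~\ref{sec:prelim}, we prove the lower bound in Section~\ref{sec:lower}.
We start from Yan's full automata and his idea of a word that runs through many rankings~\cite{Yan08}, and we use long repetitions to force loops in the complement, as Schewe and Varghese do~\cite{SV14}.
The new step is to show that a complement with few final states must represent a large part of the rankings many times over.
In Section~\ref{sec:upper} we modify Schewe's construction to meet the bound up to a polynomial factor.
This is possible for every $a\leq\tight(n)$ if final states are counted per component.
If they are counted in total, it is possible once $a$ is at least three times the number of ordered partitions of an $n$-element set.

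\section{Preliminaries}
\label{sec:prelim}

\subsection{\buchi\ Automata}

A (nondeterministic) \buchi\ automaton $\A=(\Sigma,Q,I,\delta,F)$ has a finite alphabet $\Sigma$, a finite set $Q$ of states, initial states $I\subseteq Q$, a transition function $\delta:Q\times\Sigma\to2^Q$, and final states $F\subseteq Q$.
We extend $\delta$ to sets of states and to finite words.
A \emph{path} over a word $\alpha:\omega\to\Sigma$ is a finite or infinite sequence $\rho(t),\rho(t+1),\ldots$ of states with $\rho(u+1)\in\delta\big(\rho(u),\alpha(u)\big)$ throughout.
Thus, \emph{position} $t$ is the point just before the letter $\alpha(t)$.
A \emph{run} is an infinite path that starts at position $0$ in an initial state.
It is \emph{accepting} if it visits $F$ infinitely often, and $\Lang(\A)$ is the set of words with an accepting run.

A \emph{complement} of $\A$ is a \buchi\ automaton with language $\Sigma^\omega\smallsetminus\Lang(\A)$.
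A \emph{component} of a directed graph is a maximal strongly connected set of vertices, and the components of an automaton are those of its transition graph.

\subsection{Tight Level Rankings}

A \emph{tight ranking} of a finite non-empty set $S$ is a function $f:S\to\omega$ whose largest value, $\rank(f)$, is odd, and which takes all odd values below it.
We call $f(q)$ the rank of $q$.
A \emph{tight level ranking} of $\A$ is a tight ranking of a set $S\subseteq Q$ that is even on $S\cap F$.
For tight level rankings $f$ of $S$ and $g$ of $\delta(S,\sigma)$, we write $f\xrightarrow{\sigma}g$ if $\rank(f)=\rank(g)$ and $g(q)\leq f(p)$ for all $p\in S$ and $q\in\delta(p,\sigma)$.

\begin{proposition}[\cite{KV01,FKV06}]
\label{prop:ranks}
Let $\A$ reject $\alpha$, and let all sets $S_t=\delta\big(I,\alpha(0)\ldots\alpha(t-1)\big)$ be non-empty.
Then there are a position $t_0$ and tight level rankings $f_t$ of $S_t$, for $t\geq t_0$, such that $f_t\xrightarrow{\alpha(t)}f_{t+1}$, and no infinite path that starts in $S_t$ at a position $t\geq t_0$ has constant even rank.
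\end{proposition}

Let $\tight(n)$ be the number of tight rankings of an $n$-element set, and let $\fub(n)$, the Fubini number, be the number of its ordered partitions.
Ordered partitions correspond to the tight rankings that take odd values only.

A tight ranking is a sequence of pairs, each consisting of an arbitrary set (an even rank) and a non-empty set (the next odd rank).
Up to their constant terms, the two exponential generating functions are therefore $1/\big(1-e^x(e^x-1)\big)$ and $1/(2-e^x)$.
Each has a unique pole of least modulus, which is simple.
These poles are $\ln\varphi$, where $\varphi=(1+\sqrt5)/2$, and $\ln2$.
The standard estimate for meromorphic functions~\cite[Chapter IV]{FS09} gives
\[
\tight(n)\in\Theta\Big(\frac{n!}{(\ln\varphi)^n}\Big)
\qquad\text{and}\qquad
\fub(n)\in\Theta\Big(\frac{n!}{(\ln2)^n}\Big).
\]
Both functions grow by a factor $\Theta(n)$ from $n$ to $n+1$.
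Up to polynomial factors, they are $(\kappa n)^n$ with $\kappa=1/(e\ln\varphi)\approx0.76$ and $(\kappa_0n)^n$ with $\kappa_0=1/(e\ln2)\approx0.53$.

\section{The Cost of Few Final States}
\label{sec:lower}

The lower bound uses rejected words that run through a large set $X$ of tight rankings.
An accepting run of a complement on such a word singles out one component of the product of the two automata for each odd rank.
We call this set of components a chain.
A chain occupies $|X|$ states of the complement, which no other chain can share.
It also fixes, up to one value, the ranking that each final state can stand for.
If there are few final states, we can remove their rankings from $X$, and the complement must accept the resulting word with a new chain.

\subsection{Construction}

Let $n\geq3$ and $k=n-1$.
The following automaton is Yan's full automaton~\cite{Yan08}, restricted to $O(n^2)$ letters.

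\begin{construction}
Let $P=\{1,\ldots,k\}$ and $Q=P\cup\{z\}$.
The letters of $\A_n=(\Sigma_n,Q,P,\delta,\{z\})$ are binary relations on $Q$, and $q\in\delta(p,\sigma)$ holds if and only if $(p,q)\in\sigma$.
The letters are
\begin{itemize}
\item $\add(p,q)$ for distinct $p,q\in Q$, the identity on $P$ together with the pair $(p,q)$,
\item $\del(p)$ for $p\in P$, the identity on $P\smallsetminus\{p\}$, and
\item $\swap(p,q)$ for $p,q\in P$, the permutation of $Q$ that exchanges $p$ and $q$ (the identity if $p=q$).
\end{itemize}
\end{construction}

For $1\leq m\leq k$, let $\T_m$ be the set of tight rankings $f$ of $P$ with $\rank(f)=2m-1$.
A \emph{step} is a triple $(f,\sigma,g)$ with $f,g\in\T_m$ such that
\begin{itemize}
\item $\sigma=\swap(p,q)$, and $g$ results from $f$ by exchanging the ranks of $p$ and $q$, or
\item $\sigma=\del(p)$, and $f$ and $g$ agree on $P\smallsetminus\{p\}$ and take all of the values $1,3,\ldots,2m-1$ there.
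\end{itemize}
Steps can be reversed, so they turn $\T_m$ into an undirected graph.
A non-empty set $X\subseteq\T_m$ is \emph{connected} if it induces a connected subgraph.

For $f\in\T_m$, let $w_f$ be the concatenation, in any order, of the following \emph{pieces}, where $p,q\in P$:
\begin{itemize}
\item $\add(p,q)$ whenever $p\neq q$ and $f(p)=f(q)$ is odd,
\item $\add(p,z)\,\add(z,q)$ whenever $f(p)>f(q)$, and
\item $\add(p,z)\,\add(z,p)$ whenever $f(p)$ is even.
\end{itemize}

We now fix a complement $\B=(\Sigma_n,Q_\B,I_\B,\delta_\B,F_\B)$ of $\A_n$ with $N$ states.
For a connected set $X\subseteq\T_m$, choose a non-empty closed walk of steps $(g_0,\sigma_0,g_1),\ldots,(g_{\ell-1},\sigma_{\ell-1},g_0)$ that stays in $X$ and visits all of $X$.
We require that it begins with the steps $(g_0,\del(p),g_0)$ for all $p$ such that $g_0(p)$ is even.
Let
\[
\alpha_X=\big(w_{g_0}^{N+2}\,\sigma_0\;w_{g_1}^{N+2}\,\sigma_1\;\cdots\;w_{g_{\ell-1}}^{N+2}\,\sigma_{\ell-1}\big)^\omega.
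\]
A \emph{block} consists of the positions from the start to the end, both included, of one of the displayed factors $w_g^{N+2}$.
Every position $t$ lies in exactly one block, and we write $f_t$ for the ranking $g\in X$ of this block.

\begin{lemma}
\label{lem:reject}
$\A_n$ rejects $\alpha_X$.
\end{lemma}

\begin{proof}
Let $\rho$ be a run on $\alpha_X$, and consider it only at the positions that are not in the middle of a piece.
At these positions $\rho(t)\in P$, and the rank $f_t\big(\rho(t)\big)$ never increases.
It therefore stabilizes at some value $v$.

Suppose that $v$ is even.
From then on no piece changes the state of $\rho$.
At the start of a later period, $\rho$ is in a state $p$ with $g_0(p)=v$.
It stays in $p$ during the initial steps of the walk until $\del(p)$ is read, and then has no successor.
Hence $v$ is odd.
But a piece leads from a state of odd rank through $z$ only to a state of smaller rank, so $\rho$ visits $z$ finitely often.
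\end{proof}

\subsection{Chains}

Let $\G$ be the graph on $Q_\B\times Q$ with an edge from $(s,p)$ to $(s',p')$ if $s'\in\delta_\B(s,\sigma)$ and $p'\in\delta(p,\sigma)$ for some letter $\sigma$.
Every component of $\G$ projects into a component of $\B$.
We call a component of $\G$ \emph{green} if it is reachable from $I_\B\times P$, contains a cycle, and meets $F_\B\times Q$.

\begin{lemma}
\label{lem:green}
No green component contains a vertex $(s,z)$.
\end{lemma}

\begin{proof}
Otherwise some reachable closed walk of positive length would visit both $F_\B\times Q$ and $Q_\B\times\{z\}$.
Repeating it would give a word that is accepted by both $\B$ and $\A_n$.
\end{proof}

For $s\in Q_\B$, let $\green(s)$ be the set of green components that meet $\{s\}\times P$.
For a set $K$ of components of $\G$ and $p\in P$, let
\[
r_{K,s}(p)=\big|\{c\in K\mid(s,p)\text{ reaches }c\}\big|+\big|\{c\in K\mid c\text{ does not reach }(s,p)\}\big|.
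\]
Neither $\green(s)$ nor the function $r_{K,s}:P\to\omega$ refers to an input word.
This allows us to compare the runs of $\B$ on different words.

\begin{lemma}
\label{lem:chain}
For every connected set $X\subseteq\T_m$, there is a set $K$ of $m$ green components, all of which project into the same component $B_K$ of $\B$, such that
\begin{enumerate}
\item for every $f\in X$, there is a state $s\in Q_\B$ with $\green(s)=K$ and $r_{K,s}=f$, and
\item there are a final state $s\in B_K$ and a ranking $f\in X$ such that $r_{K,s}$ and $f$ differ on at most one element of $P$.
\end{enumerate}
\end{lemma}

We call such a set $K$ a \emph{chain} for $X$.

\begin{proof}
By Lemma~\ref{lem:reject}, $\B$ has an accepting run $s_0s_1s_2\ldots$ on $\alpha_X$.
Throughout the proof, $o$ ranges over $1,3,\ldots,2m-1$.
We use three properties of the paths of $\A_n$ over $\alpha_X$, which are immediate from the definitions.
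\begin{itemize}
\item[(a)] Within a block, a path can stay in any state of $P$.
\item[(b)] Let two positions of a block with ranking $f$ enclose a copy of $w_f$.
Between them, there is a path from $p$ to $q$ if $f(p)=f(q)$ is odd.
There is a path from $p$ to $q$ through $z$ if $f(p)>f(q)$, or if $p=q$ and $f(p)$ is even.
\item[(c)] The letter between two blocks preserves ranks, and some state of each odd rank has a successor under it.
Every state in $P$ that the letter does not delete has a predecessor and a successor under it.
\end{itemize}

\emph{The chain.}
By (b) and (c), there is for each $o$ a run $\pi_o$ of $\A_n$ that has rank $o$ at the first and last position of every block.
The path $\big(s_t,\pi_o(t)\big)_{t\in\omega}$ of $\G$ eventually stays in one component $c_o$, which is green.
Fix a block from whose start on this has happened for all $o$, and call the positions in subsequent blocks \emph{late}.

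For $o>o'$, (b) provides a path from $c_o$ to $c_{o'}$ through $Q_\B\times\{z\}$.
By Lemma~\ref{lem:green}, $c_o\neq c_{o'}$.
So $K=\{c_1,c_3,\ldots,c_{2m-1}\}$ has $m$ elements.
They all project into the component of $\B$ that contains $s_t$ for all late $t$.

\emph{Recovering the ranks.}
Let $t$ be late.
We call $p\in P$ \emph{exceptional} at $t$ if
\begin{itemize}
\item the block of $t$ is preceded by $\del(p)$, and contains no complete copy of $w_{f_t}$ before $t$, or
\item the block of $t$ is followed by $\del(p)$, and contains no complete copy of $w_{f_t}$ after $t$.
\end{itemize}
There is a complete copy on at least one side of $t$, so at most one state is exceptional at $t$.

Let $p$ not be exceptional at $t$, and let $v=f_t(p)$ and $x=(s_t,p)$.
We claim that $c_o$ reaches $x$ if $o\geq v$, and does so through $Q_\B\times\{z\}$ if $o>v$.
If the block of $t$ contains a copy of $w_{f_t}$ before $t$, we apply (b) to the state of $\pi_o$ at the start of the block and to $p$.
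Otherwise, by (c), $p$ has a predecessor $p'$ of rank $v$ at the end of the previous block.
We then apply (b) in that block to get from $\pi_o$ to $p'$, move on to $p$, and wait there by (a).
Pairing the path with the run of $\B$ proves the claim.
Symmetrically, using the rest of the block of $t$ or the next block, $x$ reaches $c_o$ if $o\leq v$, and does so through $Q_\B\times\{z\}$ if $o<v$.

By Lemma~\ref{lem:green}, it follows that $x$ does not reach $c_o$ if $o>v$, and that $c_o$ does not reach $x$ if $o<v$.
If $o=v$, then $x\in c_o$.
Thus $c_o$ contributes $0$, $1$, or $2$ to $r_{K,s_t}(p)$, according to whether $o>v$, $o=v$, or $o<v$.
These contributions add up to $v$, and we obtain
\begin{equation}
\label{eq:recover}
r_{K,s_t}(p)=f_t(p)\quad\text{if $t$ is late and $p$ is not exceptional at $t$.}
\end{equation}

\emph{The two properties.}
For the second property, apply~\eqref{eq:recover} to a late position $t$ with $s_t\in F_\B$.

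For the first, take a late block with ranking $f$, and consider the $N+1$ positions between consecutive copies of $w_f$.
No state is exceptional at these positions, and at two of them $\B$ is in the same state $s$.
By~\eqref{eq:recover}, $r_{K,s}=f$.
If $f(p)$ is odd, then $(s,p)\in c_{f(p)}$, and every element of $K$ arises in this way because $f$ is tight.
If $f(p)$ is even, then (b) gives a closed walk from $(s,p)$ through $Q_\B\times\{z\}$, so the component of $(s,p)$ is not green.
Hence $\green(s)=K$.
\end{proof}

\subsection{Connectivity}

To apply Lemma~\ref{lem:chain} repeatedly, we need $\T_m$ to retain a large connected subset when some rankings are removed.
We show this with the coupling method for Markov chains (see~\cite{LPW09}).

\begin{lemma}
\label{lem:connect}
If $Y\subseteq\T_m$ and $|Y|\leq|\T_m|/\big(16k\ln(4k)\big)$, then $\T_m\smallsetminus Y$ contains a connected set of size at least $|\T_m|/2$.
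\end{lemma}

\begin{proof}
We join two independent uniformly distributed rankings by a short random walk, each of whose vertices is uniformly distributed.

Call $p$ \emph{movable} in $f$ unless it is the only state of some odd rank.
A \emph{random move} chooses $p\in P$ and $v\in\{0,\ldots,2m-1\}$ uniformly and independently, and sets the rank of $p$ to $v$ if $p$ is movable.
A random move follows a step or changes nothing.
For distinct $f,g\in\T_m$, it leads from $f$ to $g$ with probability $1/(2mk)$ if they differ on exactly one state, and with probability $0$ otherwise.
By symmetry, it preserves the uniform distribution on $\T_m$.

For $f,g\in\T_m$, let $x_v=|f^{-1}(v)|$, $y_v=|g^{-1}(v)|$, and
\[
d=d(f,g)=\tfrac12\sum\nolimits_v|x_v-y_v|\leq k.
\]
If $x_v=y_v$, then $f$ and $g$ have equally many movable states of rank $v$.
If $x_v>y_v$, then $f$ has at least $x_v-y_v$ more of them than $g$, and vice versa.
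We match the states of $f$ with the states of $g$ in three rounds.
\begin{enumerate}
\item For each $v$, match as many movable states of rank $v$ as possible with each other.
At least $d$ movable states are left on each side.
Those of $f$ have ranks $v$ with $x_v>y_v$, and those of $g$ have ranks $v$ with $y_v>x_v$.
\item Match as many of the remaining movable states as possible with each other.
\item Match the rest arbitrarily.
\end{enumerate}
Now choose one of the $k$ pairs and one new rank uniformly, and make the corresponding moves in $f$ and $g$.
Taken by itself, each of the two is a random move.
A pair from the first round leaves $d$ unchanged.
A pair from the second round, of which there are at least $d$, decreases $d$ by one.
In a pair from the third round at most one state moves, and it leaves a rank at which its side has a surplus, so $d$ does not increase.
The expected new value of $d$ is therefore at most $(1-1/k)\,d$.

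Let $f^0$ and $g^0$ be independent and uniform, and make $L=\lceil k\ln(4k)\rceil$ such coupled moves.
All resulting rankings $f^i$ and $g^i$ are uniform, and $d(f^L,g^L)\neq0$ has probability at most $ke^{-L/k}\leq1/4$.
If $d(f^L,g^L)=0$, let $\eta$ be a permutation of $P$ with $f^L=g^L\circ\eta$.
Otherwise let $\eta$ be the identity.

Fix for every permutation of $P$ a factorization $\tau_1\circ\cdots\circ\tau_k$ into transpositions and identities.
Let $\pi$ be a uniform permutation, independent of all previous choices.
Its factorization gives a walk of steps from $f^L$ to $f^L\circ\pi$, whose vertices $f^L\circ\tau_1\circ\cdots\circ\tau_i$ are uniform because $\pi$ is independent of $f^L$.
The permutation $\eta\circ\pi$ is uniform and independent of $g^L$, and gives a walk from $g^L$ to $g^L\circ\eta\circ\pi$ with uniform vertices in the same way.
If $d(f^L,g^L)=0$, the two walks end in the same ranking.

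Altogether we have used at most $2(L+k+1)\leq4k\ln(4k)$ uniformly distributed rankings, where the inequality uses $k\geq2$.
The probability that one of them lies in $Y$ is at most $1/4$.
With probability at least $1/2$, $f^0$ and $g^0$ are therefore joined by a walk that avoids $Y$.
As they are independent, there is a value of $f^0$ that is joined in this way to at least half of $\T_m$.
\end{proof}

\subsection{Complexity}

\begin{theorem}
\label{theo:lower}
Let $n\geq3$, and let $\B$ be a complement of $\A_n$ with $N$ states and at most $a$ final states in each component. Then
\[
N\geq\frac{\tight(n-1)}2
\qquad\text{and}\qquad
N\cdot a\geq\frac{\tight(n-1)^2}{64\,n^4\ln(4n)}.
\]
\end{theorem}

\begin{proof}
Fix $m$.
For a chain $K$ with $m$ elements, let $Y_K$ be the set of those $f\in\T_m$ that differ from $r_{K,s}$ on at most one element of $P$ for some final state $s\in B_K$.
This set depends only on $K$, and $|Y_K|\leq a\cdot k\cdot2m\leq2k^2a$.
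By the second part of Lemma~\ref{lem:chain}, $Y_K$ meets $X$ whenever $K$ is a chain for $X$.

Let $M=|\T_m|/\big(32k^3a\ln(4k)\big)$, and suppose that chains $K_1,\ldots,K_i$ have been chosen, where $0\leq i\leq M$.
Lemma~\ref{lem:connect} applies to $Y_{K_1}\cup\cdots\cup Y_{K_i}$, and provides a connected set $X$ outside of this union with $|X|\geq|\T_m|/2$.
Let $K_{i+1}$ be a chain for $X$.
As $Y_{K_{i+1}}$ meets $X$, this chain differs from $K_1,\ldots,K_i$.
In this way we obtain $\lfloor M\rfloor+1\geq\max\{1,M\}$ different chains.

By the first part of Lemma~\ref{lem:chain}, each of them equals $\green(s)$ for at least $|\T_m|/2$ states $s$.
Chains for different values of $m$ have different sizes, so no state is counted twice when we sum over $m$:
\[
N\geq\sum_{m=1}^k\frac{|\T_m|}2\max\Big\{1,\frac{|\T_m|}{32k^3a\ln(4k)}\Big\}.
\]
Both claims follow, because $\sum_m|\T_m|=\tight(k)$ and hence $\sum_m|\T_m|^2\geq\tight(k)^2/k$.
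\end{proof}

The case $a=1$ yields the bound for Ramsey-based constructions.
It does not depend on how the languages in the union are found.

\begin{corollary}
\label{cor:ramsey}
Let $\Sigma_n^\omega\smallsetminus\Lang(\A_n)$ be a finite union $\bigcup_iU_iV_i^\omega$, where the $U_i\subseteq\Sigma_n^*$ are arbitrary, and $V_i\subseteq\Sigma_n^+$ is accepted by a nondeterministic finite automaton with $N_i\geq1$ states.
Then $\sum_iN_i\in\Omega\big(\tight(n-1)^2/(n^4\log n)\big)$.
\end{corollary}

\begin{proof}
The usual construction for the $\omega$-power gives a \buchi\ automaton for $V_i^\omega$ with $N_i+1$ states, in which the new state $s_i$ is the only initial and the only final state.
Take the disjoint union of these automata and the subset automaton of $\A_n$.
No subset is final, and the subset $P$ is the only initial state.
For every $i$ and $u\in U_i$, add the outgoing transitions of $s_i$ to the subset $\delta(P,u)$.

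Whether $\A_n$ accepts a word $u\beta$ depends only on $\delta(P,u)$ and $\beta$, so the result is a complement of $\A_n$.
It has at most $2^n+2\sum_iN_i$ states, and at most one final state in each component.
Theorem~\ref{theo:lower} now gives the claim.
\end{proof}

The total number of final states cannot be made arbitrarily small, however many states are allowed.
This follows by an exchange of loops in the style of Michel~\cite{Mic88}.

\begin{proposition}
\label{prop:fub}
For $n\geq3$, every complement of $\A_n$ has at least $\fub(n-1)$ final states.
\end{proposition}

\begin{proof}
Let $f$ be a tight ranking of $P$ with odd values only.
No piece of $w_f$ increases the rank, and every passage through $z$ decreases it, so $\A_n$ rejects $w_f^\omega$.
Let $s_f$ be a final state that occurs infinitely often in an accepting run of the complement on $w_f^\omega$.

Suppose that $s_f=s_g$ for two different such rankings.
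Exchanging their roles if necessary, there are $p,q\in P$ with $f(p)>f(q)$ and $g(q)\geq g(p)$.
The complement reaches $s_f$ on a prefix $u$ of $w_f^\omega$.
It has loops at $s_f$ on a factor $v_f$ of $w_f^\omega$ that contains $w_f$, and on a factor $v_g$ of $w_g^\omega$ that contains $w_g$.
It thus accepts $u(v_fv_g)^\omega$.
All letters of this word contain the identity on $P$.
Hence $\A_n$ can stay in $p$ on $u$, move through $z$ to $q$ on $v_f$, and return to $p$ on $v_g$.
So $\A_n$ accepts the word as well, which is a contradiction.
\end{proof}

Finally, we fix the alphabet by substituting words for letters, following Yan~\cite{Yan08}.
A complement may visit a final state in the middle of a substituted word, so it matters here that there are only polynomially many such places.

\begin{proposition}
\label{prop:six}
For $n\geq3$, there are \buchi\ automata $\A_n'$ with $n$ states over six letters for which Theorem~\ref{theo:lower}, Corollary~\ref{cor:ramsey}, and Proposition~\ref{prop:fub} hold with the bounds divided by a polynomial in $n$.
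\end{proposition}

\begin{proof}
Let $\A_n'$ be defined like $\A_n$, but with the letters $\swap(1,2)$, $\del(1)$, $\add(1,2)$, $\add(1,z)$, $\add(z,1)$, and the cyclic shift of $P$ that fixes $z$.
The first and the last of these generate every permutation of $P$ by a non-empty word of length $O(n^3)$.
Every $\sigma\in\Sigma_n$ is such a permutation, or a conjugate of one of the other four letters by such a permutation.
It is thus the relation of a non-empty word $h(\sigma)$ of length $O(n^3)$ in which at most one letter is not a permutation.
A path over $h(\sigma)$ that visits $z$ starts or ends in $z$.
Hence $\A_n$ accepts $\alpha$ if and only if $\A_n'$ accepts $h(\alpha)$.

Let $\B'$ be a complement of $\A_n'$ with states $Q'$ and final states $F'$, and let $U$ be the set of suffixes of the words $h(\sigma)$, so that $|U|\in O(n^5)$.
We define $\B$ over $\Sigma_n$ with states $Q'\cup(F'\times U)$, final states $F'\times U$, and the initial states of $\B'$.
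In a pair $(s,u)$, the word $u$ still has to be read by $\B'$.
On the letter $\sigma$, $\B$ can move from $(s,u)$
\begin{itemize}
\item to $s'\in Q'$ if $\B'$ can move from $s$ to $s'$ on $u\,h(\sigma)$, and
\item to $(s',u')\in F'\times U$ if $h(\sigma)=wu'$ with $w$ non-empty, and $\B'$ can move from $s$ to $s'$ on $uw$.
\end{itemize}
The same rules, with empty $u$, apply to a state $s\in Q'$.

Then $\B$ accepts $\alpha$ if and only if $\B'$ accepts $h(\alpha)$, so $\B$ is a complement of $\A_n$.
Each component of $\B$ projects into a component of $\B'$.
The numbers of states, of final states, and of final states per component have thus grown by a factor of at most $|U|+1$.
This transfers Theorem~\ref{theo:lower} and Proposition~\ref{prop:fub} to $\A_n'$, and the corollary follows as before.
\end{proof}

\section{Reducing the Number of Final States}
\label{sec:upper}

It is easy to reduce the number of final states per component, by distributing them over several copies of a complement.
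In this section we show that their total number can be reduced at the same rate, almost down to the limit set by Proposition~\ref{prop:fub}.

\subsection{Construction}

We build on Schewe's automaton~\cite[Section 3]{Sch09}, which guesses tight level rankings and verifies for one even rank after the other that no path keeps this rank forever.
Our automaton visits a final state only after a full round of these checks.
In a final state, it forgets which of the $j$ smallest values of the ranking are even, and it guesses this anew when it leaves.

Without a precaution, such guesses would allow ranks to increase.
We therefore store the guess during the round, and allow the next final state only at a ranking whose $j$ smallest values are the stored ones.
The information is thus moved from the final states to the other states.
For $j\geq n$, only an ordered partition is left in a final state.
Orders of this kind also underlie the Ramsey-based constructions of~\cite{BLO12,LTTVZ21}.

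Fix $j\geq0$.
The \emph{head} of a tight ranking $f$, written $\head(f)$, is the set of its $j$ smallest values, or of all its values if there are fewer.
We call $f$ \emph{plain} if its head contains no even number.
For a head $y$, the function
\[
\theta_y(v)=v+\big|\{e\in y\mid e\text{ is even and }e\leq v\}\big|+\big|\{e\in y\mid e\text{ is even and }e<v\}\big|
\]
is strictly increasing.
We set $\widehat f=\theta_{\head(f)}\circ f$.
The function $\theta_{\head(f)}$ maps the odd values of $f$ and the even members of $\head(f)$, taken together in increasing order, to $1,3,5,\ldots$, and it maps the other values of $f$ to even numbers.
Hence $\widehat f$ is a plain tight ranking.
(It need not be even on final states.)

\begin{construction}
For a \buchi\ automaton $\A=(\Sigma,Q,I,\delta,F)$ with $n$ states, let
$\E_j=(\Sigma,\,Q_1\cup Q_2\cup Q_3,\,\{I\},\,\delta_1\cup\cdots\cup\delta_5,\,\{\emptyset\}\cup Q_3)$, where
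\begin{itemize}
\item $Q_1=2^Q$,
\item $Q_2$ consists of the tuples $(f,O,i,y)$ of a tight level ranking $f$, an even number $i\leq\rank(f)+1$, a set $O\subseteq f^{-1}(i)$, and the head $y$ of some tight ranking, and
\item $Q_3$ consists of the plain tight rankings of non-empty subsets of $Q$.
\end{itemize}
The transitions are as follows.
\begin{itemize}
\item $\delta_1(S,\sigma)=\{\delta(S,\sigma)\}$ for $S\in Q_1$.
\item $\delta_2(S,\sigma)$ consists of all $h\in Q_3$ with domain $\delta(S,\sigma)$.
\item $\delta_3\big((f,O,i,y),\sigma\big)$ consists of all $(g,O',i',y)$ with $f\xrightarrow{\sigma}g$ and
\begin{itemize}
\item $i'=i+2$ and $O'=g^{-1}(i')$ if $O=\emptyset$ and $i<\rank(f)$, and
\item $i'=i$ and $O'=\delta(O,\sigma)\cap g^{-1}(i)$ otherwise.
\end{itemize}
\item $\delta_4\big((f,\emptyset,\rank(f)+1,y),\sigma\big)=\{\widehat g\mid f\xrightarrow{\sigma}g\text{ and }\head(g)=y\}$.
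\item $\delta_5(h,\sigma)$, for $h\in Q_3$, is the union of the sets $\delta_3\big((f,f^{-1}(0),0,\head(f)),\sigma\big)$ over all tight level rankings $f$ with $\widehat f=h$.
\end{itemize}
\end{construction}

The value $i=\rank(f)+1$ indicates that all even ranks have been checked, and that the automaton is waiting for a ranking with head $y$.

\subsection{Correctness}

In every run of $\E_j$, the subset or the domain of the ranking at position $t$ is the set $S_t$ of states that $\A$ can reach at this position.
We prove the two inclusions separately.

\begin{lemma}
\label{lem:sound}
If $\A$ accepts $\alpha$, then $\E_j$ rejects $\alpha$.
\end{lemma}

\begin{proof}
Let $\rho$ be an accepting run of $\A$ on $\alpha$, and suppose that $\E_j$ has an accepting run, too.
As $\rho(t)\in S_t$, the latter never visits $\emptyset$.
It therefore visits $Q_3$ infinitely often.

Consider two consecutive visits, to $h$ at position $t$ and to $h'$ at position $t'$.
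The transitions between them provide tight level rankings $f_t\xrightarrow{\alpha(t)}\cdots\xrightarrow{\alpha(t'-1)}f_{t'}$ and a single head $y$ with $h=\theta_y\circ f_t$ and $h'=\theta_y\circ f_{t'}$.
The rank $f_u\big(\rho(u)\big)$ does not increase for $t\leq u\leq t'$, and $\theta_y$ is strictly increasing.
Hence $h'\big(\rho(t')\big)\leq h\big(\rho(t)\big)$, with equality only if this rank is constant.

Equality must hold for all but finitely many pairs of consecutive visits.
Choose such a pair for which $\rho$ visits $F$ at some position from $t$ to $t'$.
The constant rank $v$ is then even, and smaller than $\rank(f_t)$.
Regard the state at position $t$ as the tuple $(f_t,f_t^{-1}(0),0,y)$.
Before position $t'$, the counter $i$ runs through all of $0,2,\ldots,\rank(f_t)+1$.
At the first position $u$ where it equals $v$, we have $O=f_u^{-1}(v)\ni\rho(u)$.
By induction, $\rho$ stays in $O$ and the counter stays at $v$ up to position $t'-1$, which is a contradiction.
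\end{proof}

\begin{lemma}
\label{lem:complete}
If $\A$ rejects $\alpha$, then $\E_j$ accepts $\alpha$.
\end{lemma}

\begin{proof}
If some $S_t$ is empty, then the run that stays in $Q_1$ is accepting.
Otherwise, take the rankings $f_t$ of Proposition~\ref{prop:ranks}, and let $y$ be the head of infinitely many of them.
The automaton stays in $Q_1$ at first, and enters $\widehat{f_t}$ at a position $t>t_0$ with $\head(f_t)=y$.

From such a state, it uses $f_t$ in its $\delta_5$-transition and follows $f_{t+1},f_{t+2},\ldots$ with $\delta_3$-transitions.
Suppose that the counter stays forever at some $i<\rank(f_t)$.
Then the sets $O$ are non-empty from some point on, and each of their states has a predecessor in the previous set.
K\"onig's lemma gives an infinite path of constant even rank $i$, contrary to Proposition~\ref{prop:ranks}.
So the counter reaches $\rank(f_t)+1$.
At a later position $t'$ with $\head(f_{t'})=y$, the automaton enters $\widehat{f_{t'}}$ by a $\delta_4$-transition.
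Repeating this yields an accepting run.
\end{proof}

\begin{corollary}
For every $j\geq0$, $\E_j$ is a complement of $\A$. \qed
\end{corollary}

\subsection{Complexity}

Each increment of $j$ multiplies our bound on the states by the golden ratio, and divides the variable part of our bound on the final states by it.

\begin{lemma}
\label{lem:count}
$\E_j$ has $O\big(\varphi^j\,\tight(n+1)\big)$ states, of which at most $2\,\fub(n)+2\varphi^{1-j}\,\tight(n)$ are final.
\end{lemma}

\begin{proof}
A tight ranking with $c$ different values is determined by an ordered partition into $c$ classes and the sequence of the parities of these values.
The possible sequences are those that end with `odd' and have no two consecutive entries `even'.
Their number $W(c)$ satisfies $W(0)=W(1)=1$ and $W(c)=W(c-1)+W(c-2)$, and hence $\varphi^{c-1}\leq W(c)\leq\varphi^c$.

For a plain ranking, there are $W(c-j)\leq\varphi^{1-j}W(c)$ sequences if $c\geq j$, and one otherwise.
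Thus $Q$ has at most $\fub(n)+\varphi^{1-j}\tight(n)$ plain tight rankings, and the corresponding bound holds for every subset of $Q$.

An ordered partition of a non-empty proper subset $S$ of $Q$ extends to one of $Q$ by adding $Q\smallsetminus S$ as the last class.
This map is injective and misses the partition with a single class.
In the same way, a tight ranking of $S$ extends to $Q$ by giving $Q\smallsetminus S$ a new largest odd value.
The non-empty subsets of $Q$ therefore have at most $2\,\fub(n)-1$ ordered partitions and at most $2\,\tight(n)$ tight rankings in total.
Counting the state $\emptyset$ as well, we obtain the bound on the final states.

A head is determined by its sequence of parities, so there are at most $\sum_{c=0}^jW(c+1)\leq\varphi^{j+3}$ heads.
For a fixed $i$, a pair $(f,O)$ with $O\neq\emptyset$ is determined by the tight ranking that results from raising the states in $O$ to $\rank(f)+2$.
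Including those with $O=\emptyset$, there are thus at most $4\,\tight(n)$ pairs for each of the $n+1$ values of $i$.
Hence $|Q_2|\leq4(n+1)\varphi^{j+3}\tight(n)$, while $Q_1$ and $Q_3$ have $O\big(\tight(n)\big)$ elements.
\end{proof}

\begin{theorem}
\label{theo:upper}
For every integer $a\geq1$, every \buchi\ automaton with $n$ states has a complement with
\[
O\Big(\tight(n+1)\cdot\Big(1+\frac{\tight(n)}a\Big)\Big)
\]
states and at most $a$ final states in each component.
If $a\geq3\,\fub(n)$, the same bound can be achieved with at most $a$ final states in total.
\end{theorem}

\begin{proof}
For the first claim, split the $O\big(\tight(n)\big)$ final states of $\E_0$ into $O\big(1+\tight(n)/a\big)$ groups of size at most $a$.
For each group, take a copy of $\E_0$ in which only the states of this group are final.
The disjoint union of these copies has the same language as $\E_0$.

For the second claim, let $j\geq0$ be minimal with $2\varphi^{1-j}\tight(n)\leq a/3$.
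Then $\varphi^j\leq\max\{1,6\varphi^2\tight(n)/a\}$, and $\E_j$ has the required properties by Lemma~\ref{lem:count}.
\end{proof}

Theorems~\ref{theo:lower} and~\ref{theo:upper} differ by a factor in $O(n^7\log n)$, uniformly in $a$.
With Propositions~\ref{prop:fub} and~\ref{prop:six}, they determine the trade-off.

\begin{corollary}
\label{cor:main}
Up to a factor polynomial in $n$, the number of states needed in the worst case to complement a \buchi\ automaton with $n\geq3$ states is
\[
\max\Big\{\tight(n),\ \frac{\tight(n)^2}a\Big\},
\]
both when at most $a\geq1$ final states are allowed per component, and when at most $a\geq3\,\fub(n)$ final states are allowed in total.
This holds for unrestricted alphabets and for alphabets with six letters.
For unrestricted alphabets, fewer than $\fub(n-1)$ final states in total do not always suffice. \qed
\end{corollary}

\section{Discussion}

In the worst case, Schewe's bound on the states admits no more than a polynomial saving in the number of final states.
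Larger savings are possible, and are paid for in states at the same rate: up to polynomial factors, a total of $(\lambda n)^n$ final states, for $\kappa_0<\lambda\leq\kappa$, costs $(\kappa^2n/\lambda)^n$ states.
At $3\,\fub(n)$ final states, the constant in the base is $\kappa^2/\kappa_0\approx1.10$.

The result also separates two approaches whose costs agree in the notation $2^{O(n\log n)}$.
Rank-based complementation needs $n^{(1+o(1))n}$ states, while a complement that is assembled from separate automata for languages $V^\omega$ needs $n^{(2+o(1))n}$.
This is a statement about the complement automaton.
It does not bound representations that share one transition structure among many languages $V$, such as the families of finite automata used in~\cite{LTTVZ21}, nor containment tests that avoid building a complement.

We have left open the polynomial factor in Corollary~\ref{cor:main}, and the range from $\fub(n-1)$ to $3\,\fub(n)$ for the total number of final states.
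A further question is whether the product of states and final states obeys a corresponding bound when parity automata are complemented, with the trees of Schewe and Varghese~\cite{SV14} in place of tight rankings.

\end{document}
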